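\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Diverted Shuffles for Off-Policy Evaluation:\\
A Short Proof that Forward-DP Is Exact and Query-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a recommender from logged data often requires the
probability that it produces a given set of $K$ items, in any order.
Xie, Xiang, He, and Liu showed that, when each choice depends on the
earlier ones only as a set, their Forward-DP algorithm finds this
probability with $2^K-1$ policy queries, and that no exact deterministic
algorithm can use fewer. We give a shorter, self-contained proof. The
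simplification is in the lower bound. A policy that shuffles the target
slate produces it with certainty, and diverting that policy at one
unqueried subset destroys the certainty. The argument has no parameters
and no calculation. A weighted version shows that a randomized algorithm
with failure probability $\delta$ needs $(1-\delta)(2^K-1)$ expected
queries to approximate the probability within any fixed factor, even for
softmax policies. This bound is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A new decision policy must often be judged before anyone is willing to
run it. Off-policy evaluation (OPE) does this with the logs of an older
policy, typically weighting each observation by the ratio of its
probabilities under the two policies. In slate recommendation, items
are drawn one at a time, but the reward may depend only on the final
set. The natural weight is then a ratio of two sums, each with $K!$
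terms.

\citet{xie2026} study these sums for set-sufficient policies, whose next
choice ignores the order of the previous choices. Their main result has
two halves: a dynamic program over subsets evaluates the sum exactly
(their Proposition~5 and Algorithm~1), and every exact deterministic
algorithm must query all proper subsets of the slate in the worst case
(their Proposition~6). For the second half, they move a small amount of
probability between two items and follow its effect on the paths that
complete the slate.

The effect of a change is easier to see when the original probability
is one. Consider the policy that outputs the target slate in uniformly
random order. It can pass through every subset of the slate, and it
never misses. If we send it outside the slate at any one proper subset,
it sometimes misses. An exact algorithm must therefore inspect every
proper subset.

In this paper, we use that observation to prove the main result of Xie
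et al.\ at full strength (Theorem~\ref{thm:main}). The exactness half was
already elementary. We write it as a single expansion and claim no new
idea for it. We also include a short proof, by known methods, of their
two remaining propositions (Proposition~\ref{prop:quotient}), and we
extend the lower bound to randomized approximation
(Proposition~\ref{prop:approx}). No proof relies on a cited result.

\section{Problem setup}
\label{sec:setup}

\paragraph{Off-policy evaluation.}
Let $P_\beta$ and $P_\pi$ be the laws of one observation under the
behavior policy $\beta$ and the target policy $\pi$. The observation may
be a whole trajectory or a history prefix. When discussing importance
weights, we assume $P_\pi\ll P_\beta$ and write $\rho=dP_\pi/dP_\beta$.
For laws $Q\ll P$, let $\chi^2(Q\,\|\,P)=\Var_P(dQ/dP)$.

\paragraph{Slate policies.}
Given a context $x$, a slate policy draws $K\ge1$ distinct items
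$\sigma_1,\ldots,\sigma_K$ in sequence from $[M]=\{1,\ldots,M\}$. We omit
$x$ from the notation whenever it is fixed.

\begin{definition}[Set-sufficiency; \citealp{xie2026}]
A \emph{set-sufficient} policy $\mu$ assigns to each $U\subseteq[M]$ with
$|U|<K$ a distribution $\mu(\cdot\mid U)$ on $[M]\setminus U$. It draws
its next item from this distribution whenever the items drawn so far
form the set $U$.
\end{definition}

For $|S|=t\le K$, the \emph{propensity} $\mu(S)$ is the probability that
the first $t$ items form $S$. With $\mathrm{perm}(S)$ denoting the
orderings of $S$,
\begin{equation}
\mu(S)=\sum_{\sigma\in\mathrm{perm}(S)}\ \prod_{i=1}^{t}
\mu\bigl(\sigma_i\mid\{\sigma_1,\ldots,\sigma_{i-1}\}\bigr).
\label{eq:propensity}
\end{equation}

\paragraph{Query model.}
Fix a target slate $T\subseteq[M]$ with $|T|=K$. An algorithm learns
about $\mu$ only through queries, which it may choose adaptively. A query
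at $U$ returns the whole distribution $\mu(\cdot\mid U)$. Sets of size at
least $K$ play no part in generation; if queries there are allowed, all
policies constructed below give the same fixed answers. An algorithm is
\emph{exact} if it returns $\mu(T)$ for every set-sufficient $\mu$.
Arithmetic operations have unit cost.

\section{Method}
\label{sec:method}

We first recall why propensities of merged outcomes give the right
weights. We then turn to the main theorem, which concerns the cost of
computing them. Its proof is independent of \S\ref{sec:quotient}.

\subsection{Quotient weights and the variance gap}
\label{sec:quotient}

A quotient is a measurable function $q$ of the observation. Let
$P_\mu^q$ be its law under $\mu\in\{\beta,\pi\}$, and let
$F_\mu(z)=P_\mu(q=z)$ be the forward flow into the class $z$. Define $w$
by $w(q)=\E_\beta[\rho\mid q]$.

\begin{proposition}[Quotient ratio and variance gap]
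\label{prop:quotient}
We have $P_\pi^q\ll P_\beta^q$ with density $w$. In particular,
$w(z)=F_\pi(z)/F_\beta(z)$ whenever $F_\beta(z)>0$. If $G=g(q)$ and
$\E_\pi|G|<\infty$, then
\begin{equation}
\Var_\beta(\rho G)=\Var_\beta\bigl(w(q)G\bigr)
+\E_\beta\bigl[G^2\,\Var_\beta(\rho\mid q)\bigr].
\label{eq:gap}
\end{equation}
If $q$ takes at most countably many values, the last term equals
\begin{equation}
\sum_{z:\,F_\pi(z)>0}F_\beta(z)\,g(z)^2\,w(z)^2\,
\chi^2\bigl(P_\pi(\cdot\mid z)\,\|\,P_\beta(\cdot\mid z)\bigr).
\label{eq:chi}
\end{equation}
\end{proposition}

Appendix~\ref{app:quotient} derives this from the first two conditional
moments of $\rho$. Taking the observation to be a history prefix gives
Proposition~3 of Xie et al., and taking it to be a trajectory gives their
Proposition~4. For slates in a fixed context, forgetting the order
produces the weight $\pi(S)/\beta(S)$.

\subsection{Slate propensities: Forward-DP and the diverted shuffle}
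\label{sec:slate}

\paragraph{Forward-DP.}
The recursion of Xie et al.\ is
\begin{equation}
F_\mu(\emptyset)=1,\qquad
F_\mu(S)=\sum_{a\in S}F_\mu(S\setminus\{a\})\,
\mu(a\mid S\setminus\{a\})\quad(1\le|S|\le K).
\label{eq:dp}
\end{equation}
To evaluate it, keep a table indexed by the subsets of $T$, initially $1$
at $\emptyset$ and $0$ elsewhere. Visit the sets $U\subsetneq T$ in order
of size. Query $U$, and for each $a\in T\setminus U$ add
$F_\mu(U)\mu(a\mid U)$ to the entry of $U\cup\{a\}$. Return the entry
of $T$.

\begin{theorem}[Exactness and query optimality]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every set-sufficient $\mu$ and every $S\subseteq[M]$ with
$|S|\le K$, we have $F_\mu(S)=\mu(S)$. Forward-DP computes $\mu(T)$ with
$2^K-1$ queries, $O(K2^K)$ arithmetic operations, and a table of $2^K$
numbers. If a query costs $O(M)$, the total time is $O((M+K)2^K)$.
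\item[(b)] If $M>K$, there is a set-sufficient policy on which every
exact deterministic algorithm queries all $2^K-1$ proper subsets of $T$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} proves (a) by expanding \eqref{eq:dp} and (b) by
diverting a shuffle of $T$. The hypothesis in (b) is necessary, since
$M=K$ forces $\mu(T)=1$.

\paragraph{Comparison to the earlier proof.}
The only earlier proof of (b) that we know is in Appendix~A.6 of
\citet{xie2026}. At an unqueried set $U$, it chooses items
$a\in T\setminus U$ and $b\notin T$ and changes their probabilities from
$(p,q)$ to $(p+\delta,q-\delta)$. It takes $\delta$ small enough to keep
a valid distribution, and argues that the total mass of the paths to $T$
changes.

That last step needs two facts that are left implicit: $U$ must be
reachable, and $T$ must be reachable from $U\cup\{a\}$. For example, if
$T=\{1,2\}$ and the policy never starts with item $1$, then no change at
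$U=\{1\}$ affects the propensity. The argument is completed by first
fixing a full-support policy and choosing $U$ from the algorithm's run on
that policy.

Our proof also changes one unqueried answer, but it starts from
propensity one. This removes the item $a$, the parameters $p,q,\delta$,
the validity check, the continuation from $U\cup\{a\}$, and the
comparison of two path sums. One path that misses $T$ is enough. The
proof also applies unchanged to algorithms that merely decide whether
$\mu(T)=1$.

\paragraph{Randomization and approximation.}
Call a policy \emph{positive} if every unpicked item has positive
probability at every step. These are the softmax policies with
unrestricted real logits. For $C\ge1$, a \emph{$C$-approximation} of $p$
is a number in $[p/C,Cp]$.

\begin{proposition}[Sharp bound for randomized approximation]
\label{prop:approx}
Let $M>K$, $C\ge1$, and $0\le\delta<1$. Suppose that, for every positive
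set-sufficient $\mu$, a randomized algorithm returns a $C$-approximation
of $\mu(T)$ with probability at least $1-\delta$. Then the supremum over
these policies of its expected number of queries is at least
$(1-\delta)(2^K-1)$. Some such algorithm attains this value.
\end{proposition}

Appendix~\ref{app:approx} proves this with a shuffle that rarely stays
inside $T$. Raising its chance of staying at a single subset multiplies
the propensity by a large factor. This extension is not needed for
Theorem~\ref{thm:main}.

\section{Related work}
\label{sec:related}

\paragraph{Conditional IS and unordered samples.}
Proposition~\ref{prop:quotient} belongs to the theory of conditional
importance sampling \citep{rowland2020,liu2020}. For bandits,
\citet[Theorem~3.6]{saito2022} give the variance gap \eqref{eq:gap}, and
our proof is the usual comparison of second moments. Averaging over the
orderings of a sample goes back to \citet{murthy1957}, and
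\citet{kool2020} use it for gradient estimation.

\paragraph{Subset DPs and query lower bounds.}
Recursion \eqref{eq:dp} is a sum--product form of the subset recursion of
\citet{bellman1962} and \citet{held1962}. It is also the standard
computation of state probabilities in a generative flow network
\citep[\S7.5.1]{deleu2025}, and
\citet[Proposition~A.3.1]{xia2026} state it for set decoders with a stop
action. Changing an unread input is the classical sensitivity argument
for decision trees \citep{buhrman2002}. Our shuffle plays the part of the
all-zero input to the OR function. Running a randomized algorithm on
neighboring inputs with the same coins is likewise standard
\citep{nisan1991}. Our contribution is the choice of hard policies and
the resulting Proposition~\ref{prop:approx}, which we have not seen
stated elsewhere.

\section{Conclusion}

Forward-DP is exact because its recursion expands to the definition of
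the propensity. It is query-optimal because a shuffle of the target slate
can be diverted at any proper subset. For unrestricted softmax policies,
allowing randomization and multiplicative error saves only the fraction
of queries that an algorithm could save by giving up at the start.

\appendix

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:quotient}}
\label{app:quotient}

For every measurable $A$,
\[
P_\pi(q\in A)=\E_\beta[\rho\,\mathbf 1\{q\in A\}]
=\E_\beta[w(q)\,\mathbf 1\{q\in A\}],
\]
so $w$ is the stated density. Hence $\rho G$ and $w(q)G$ both have mean
$\E_\pi G$ under $\beta$. Multiply
$\E_\beta[\rho^2\mid q]=w(q)^2+\Var_\beta(\rho\mid q)$ by $G^2$, take
expectations, and subtract $(\E_\pi G)^2$. This gives \eqref{eq:gap},
with infinite values allowed and $0\cdot\infty=0$.

If $F_\pi(z)>0$, then $\rho/w(z)$ is the density of $P_\pi(\cdot\mid z)$
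with respect to $P_\beta(\cdot\mid z)$, so its conditional variance is
their $\chi^2$ divergence. If $F_\pi(z)=0$, then $\rho$ vanishes
$P_\beta$-almost everywhere on the class. Summing over classes gives
\eqref{eq:chi}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Part (a).}
Let $|S|=t$, and substitute \eqref{eq:dp} into itself until only
$F_\mu(\emptyset)=1$ remains. Each order $\sigma_t,\ldots,\sigma_1$ of
removing the items of $S$ contributes the product
$\prod_{i=1}^t\mu(\sigma_i\mid\{\sigma_1,\ldots,\sigma_{i-1}\})$. The sum
of these products is \eqref{eq:propensity}.

The algorithm visits smaller sets first, so each table entry is complete
before it is used. It makes one query per proper subset of $T$ and at
most $K$ updates per query, which gives the stated costs.

\paragraph{Part (b).}
Let $\nu$ always choose uniformly among the unpicked items of $T$, so
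that $\nu(T)=1$. Suppose that an exact deterministic algorithm, run on
$\nu$, never queries some $U\subsetneq T$. Let $\nu'$ agree with $\nu$
except that at $U$ it picks a fixed item $b\in[M]\setminus T$. The
algorithm receives the same answers from $\nu'$, so it again returns $1$.
But with positive probability $\nu'$ begins with the items of $U$, as
$\nu$ does, and then picks $b$. Thus $\nu'(T)<1$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

To attain the bound, run Forward-DP with probability $1-\delta$, and
otherwise return $0$ without a query.

For the lower bound, fix an integer $n\ge1$, and put $L=2^{K+1}C^2$ and
$\varepsilon=L^{-n-1}$. Define a policy $\nu_0$ as follows. At a picked
set $V\subsetneq T$, it draws uniformly from $T\setminus V$ with
probability $\varepsilon$, and uniformly from $[M]\setminus T$ otherwise.
At $V\not\subseteq T$, it draws uniformly from $[M]\setminus V$.

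Fix $U\subsetneq T$. For $1\le j\le n$, obtain $\nu_j$ from $\nu_0$ by
replacing $\varepsilon$ with $\varepsilon L^j<1$ at $U$ alone. All these
policies are positive and set-sufficient. A fraction
$\theta=\binom{K}{|U|}^{-1}\ge2^{-K}$ of the orderings of $T$ begin with
the items of $U$. Under $\nu_j$, each of them has probability
$\varepsilon^KL^j/K!$, and every other ordering of $T$ has probability
$\varepsilon^K/K!$. Thus, for $0\le j\le n$,
\[
2^{-K}\varepsilon^KL^j\ \le\
\nu_j(T)=\varepsilon^K(1-\theta+\theta L^j)\ \le\ \varepsilon^KL^j .
\]
It follows that $\nu_{j+1}(T)\ge2C^2\nu_j(T)>0$ for $j<n$. No number is
therefore a $C$-approximation of two of these propensities.

Run the algorithm on $\nu_0,\ldots,\nu_n$ with the same random coins. Let
$E_U$ be the event that the run on $\nu_0$ never queries $U$. On $E_U$
all $n+1$ runs coincide, so at least $n$ of them fail. The expected number
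of failures is at most $(n+1)\delta$, and hence
$\Pr(E_U)\le\delta+\delta/n$.

The policy $\nu_0$ does not depend on $U$. Its expected query count is
thus at least
\[
\sum_{U\subsetneq T}\bigl(1-\Pr(E_U)\bigr)
\ \ge\ (1-\delta-\delta/n)(2^K-1).
\]
Since $n$ is arbitrary, the supremum over positive policies is at least
$(1-\delta)(2^K-1)$. \qed

\section{Limitations and scope}

\paragraph{Black-box access.}
Like the original lower bound, ours treat the distributions at different
subsets as unrelated. They do not apply to restricted families such as
fixed-score Plackett--Luce policies, where the query at $\emptyset$
determines the whole policy.

\paragraph{Relative and additive error.}
Proposition~\ref{prop:approx} uses very small propensities and places no
bound on the logits. It concerns relative error, which is what controls a
ratio of propensities. Additive error is cheaper, since one can simulate
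slates at $K$ queries each and count how often $T$ appears.

\end{document}
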